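\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Pigeonhole and Pythagoras:\\ A Short Proof of the Model Collapse Theorem of Shumailov et al.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models now produce some of the data on which their successors are trained. Shumailov et al.\ analysed the case in which each model sees only samples from its predecessor, and found two effects. If the fitted mean and covariance are unbiased, and the fitting noise is uncorrelated with the sampling error, then the expected squared Wasserstein distance from the original distribution is at least $\Tr\Sigma\sum_i 1/M_i$. Here $\Sigma$ is the original covariance and the $M_i$ are the sample sizes. If histograms or Gaussians are fitted with a fixed sample size, then the variance tends to zero almost surely. How much theory do these facts need? We derive the first from Pythagoras' theorem, shortening the original calculation, and the second from the pigeonhole principle. The proof uses no Markov chain theory, martingale convergence, chi-squared or Wishart distributions, or matrix square roots. It also ignores the shape of the models: with bounded sample sizes, the variance vanishes under every fitting rule on $\R^N$ whose total variance never exceeds the unbiased sample estimate.
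\end{abstract}

\section{Introduction}

Text and images made by one generation of models end up in the training sets of the next. Shumailov et al.~\cite{curse} gave the name \emph{model collapse} to the resulting loss of information, and supported their experiments with an idealised loop: draw a finite sample, fit a distribution to it, and repeat. Two things go wrong in this loop. The fitted distribution drifts away from the original one, and it shrinks to a point.

The preprint~\cite{curse} has no numbered theorem. Its theory treats histograms, then one-dimensional Gaussians, and ends with its main result, a lower bound on the drift for a general class of unbiased fits. The journal version~\cite[Theorem~3.1]{nature} states both effects for multivariate Gaussians with a fixed sample size. We prove the main result of each version, with no added hypothesis.

The shrinking is the less obvious effect, because an unbiased estimator keeps the expected variance constant. Existing proofs for Gaussians use the Gaussian form of the model. We show that this form is irrelevant. Every distribution of finite variance on $\R^N$ puts a definite amount of mass on some ball that is small compared with its standard deviation. With a probability bounded below, a sample of bounded size falls entirely in that ball. This is enough to make the expected standard deviation decay geometrically.

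Section~\ref{sec:related} reviews the earlier proofs. Section~\ref{sec:what} states the theorem, and Section~\ref{sec:proof} contains its whole proof. In Section~\ref{sec:eval} we read off the discrete and Gaussian cases and compare the arguments. The appendix recovers the auxiliary estimates of~\cite{curse} on the sample variance and expected risk.

Our contributions are these:
\begin{itemize}
\item We give one elementary proof of collapse for histograms and for Gaussians of any dimension, with bounded sample sizes.
\item The same proof covers every fit on $\R^N$ whose total variance is at most the unbiased sample estimate, again with bounded sample sizes.
\item We reduce the proof of the risk bound, under the assumptions of~\cite{curse} and for arbitrary sample sizes, to one orthogonal decomposition. Singular covariances need no special treatment.
\end{itemize}

\section{Related work}
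\label{sec:related}

We take the two effects in turn and say what we borrow for each.

\subsection{Vanishing variance}

For histograms the loop is the Wright--Fisher chain of population genetics, which~\cite{curse} treats as an absorbing Markov chain. Rates are given in~\cite{seddik,suresh}. Borkar~\cite{borkar} extends the result to Polish spaces using measure-valued martingales. His argument needs the whole fitted distribution to be unbiased, which a Gaussian fit is not.

For Gaussians, Alemohammad et al.~\cite{mad} observe that the trace of the covariance is a nonnegative martingale. It converges, and the limit must be zero because its successive ratios keep fluctuating; see also~\cite{nature} and~\cite[Proposition~1]{qiao}. Ott~\cite{ott} uses martingales and Wishart theory to show that almost sure collapse occurs exactly when $\sum_i 1/M_i=\infty$.

Closest to us are Bertrand et al.~\cite[Proposition~1]{bertrand}, who give a geometric bound on the expected matrix square root of the covariance, and Suresh et al.~\cite{suresh}, who obtain an explicit rate in one dimension from chi-squared moments. We take from them the plan of following the standard deviation in place of the variance. That use of the square root goes back to Kakutani~\cite{kakutani}. What we add is the distribution-free proof that the standard deviation contracts (Lemma~\ref{lem:contract}). For two points on the line, such a contraction is classical, with its sharp constant~\cite{plackett}. We know of no earlier use of a distribution-free bound of this kind for model collapse.

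\subsection{Growing risk}

In~\cite{curse} the Wasserstein distance is bounded below by the displacement of the mean, through Gelbrich's inequality~\cite{gelbrich}. The squared displacement is then expanded in terms of a whitened sample mean. Xu et al.~\cite{xu} develop the same random-walk picture for parametric families. Our proof of this half keeps the idea of~\cite{curse} and removes both Gelbrich's inequality and the whitening.

\section{What is the model collapse theorem?}
\label{sec:what}

As in the mathematical models of~\cite{curse}, each generation is trained only on data from the one before.

\begin{definition}[Learning with generational data]
\label{def:process}
Fix a distribution $p_0$ on $\R^N$ with finite second moment, and integers $M_0,M_1,\ldots\ge2$. At generation $i$, conditionally on the past, the points $X^i_1,\dots,X^i_{M_i}$ are drawn independently from $p_i$. A measurable fitting rule then returns a distribution $p_{i+1}$ with finite second moment.
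\end{definition}

Write $\mu_i$ and $\Sigma_i$ for the mean and covariance of $p_i$, and $\sigma_i^2=\Tr\Sigma_i$ for its total variance. We drop the index when $i=0$. The unbiased sample estimates of $\mu_i$ and $\sigma_i^2$ are
\[
\bar X_i=\frac1{M_i}\sum_j X^i_j,
\qquad
s_i^2=\frac1{M_i-1}\sum_j\|X^i_j-\bar X_i\|^2 .
\]
The \emph{risk} at generation $n$ is $R_n=W_2^2(p_n,p_0)$, the infimum of $\E\|X-Y\|^2$ over all couplings of $X\sim p_n$ and $Y\sim p_0$.

\subsection{The two errors}

The step from $\mu_i$ to $\mu_{i+1}$ is the sum of two parts.
\begin{itemize}
\item The \emph{statistical error} $\eta_{i+1}=\bar X_i-\mu_i$ comes from the finite sample.
\item The \emph{functional error}, or fitting noise, $\varepsilon_{i+1}=\mu_{i+1}-\bar X_i$ comes from the fitting rule.
\end{itemize}
Let $\E_i$ denote expectation conditional on $(\mu_i,\Sigma_i)$. The noisy approximation model of~\cite[Section~4.3]{curse} satisfies, for every $i$,
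\begin{equation}
\label{eq:assume}
\E_i\Sigma_{i+1}=\Sigma_i,
\qquad
\E_i\varepsilon_{i+1}=0,
\qquad
\E_i\langle\varepsilon_{i+1},\eta_{i+1}\rangle=0 .
\end{equation}
The first condition is part of that model's definition, and the second is its Assumption~1. Its Assumption~3 says that $\varepsilon_{i+1}$ is conditionally uncorrelated with a vector $T^{i+1}$ satisfying $\eta_{i+1}=(\Sigma_i/M_i)^{1/2}T^{i+1}$, and this implies the third. We do not need its Assumption~2, that the noise is a function of the data.

\subsection{Statement}

\begin{theorem}[Model collapse]
\label{thm:main}
Consider the process of Definition~\ref{def:process}.
\begin{enumerate}
\item[(a)] Suppose that $M_i\le M$ and $\sigma_{i+1}\le s_i$ for every $i$. Then $\E\sigma_n\le\rho^n\sigma$ for some $\rho<1$ depending only on $M$ and $N$, and $\Sigma_n\to0$ almost surely.
\item[(b)] Suppose that \eqref{eq:assume} holds for every $i$. Then, for arbitrary sample sizes,
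\begin{equation}
\label{eq:risk}
\E R_{n+1}\;\ge\;\E\|\mu_{n+1}-\mu\|^2
\;=\;\Tr\Sigma\sum_{i=0}^{n}\frac1{M_i}+\sum_{i=1}^{n+1}\E\|\varepsilon_i\|^2 .
\end{equation}
In particular, $\E R_n\to\infty$ if $\Sigma\ne0$ and $\sum_i1/M_i=\infty$.
\end{enumerate}
\end{theorem}

Part~(b) is the main bound of~\cite{curse}. The two parts together give the theorem of~\cite{nature}, which is Corollary~\ref{cor:gauss} below.

\section{Proof of the theorem}
\label{sec:proof}

\subsection{Fits that add no variance}

The sample variance is unbiased, so its square root is biased downwards. The point of the lemma is that no choice of distribution can make the relative bias arbitrarily small.

\begin{lemma}
\label{lem:contract}
For every $N\ge1$ and $M\ge2$ there is $\rho<1$ with the following property. Let $X_1,\dots,X_m$, with $2\le m\le M$, be i.i.d.\ in $\R^N$ with total variance $\sigma^2<\infty$, and let $s^2=\frac1{m-1}\sum_j\|X_j-\bar X\|^2$. Then $\E s\le\rho\sigma$.
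\end{lemma}

\begin{proof}
If $\sigma=0$ then $s=0$. Otherwise shift and scale so that $\E X_1=0$ and $\sigma=1$. Recall that $s^2$ is the average of $\frac12\|X_j-X_k\|^2$ over the pairs $j<k$. Hence $\E s^2=1$, and $s$ is at most the diameter of the sample.

Cover the ball $\{\|x\|\le2\}$ by $L=L(N)$ balls of diameter $\frac12$. The large ball has mass at least $\frac34$ by Chebyshev's inequality, so one of the small balls has mass at least $\frac3{4L}$. With probability at least $\delta=(\frac3{4L})^M$ the whole sample lies in this small ball, and then $s\le\frac12$. Therefore
\[
2-2\,\E s=\E(1-s)^2\ge\delta/4,
\]
and we may take $\rho=1-\delta/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The lemma, applied to $p_i$ conditionally on the past, gives $\E\sigma_{i+1}\le\E s_i\le\rho\,\E\sigma_i$. Thus $\E\sigma_n\le\rho^n\sigma$. The series $\sum_n\sigma_n$ has finite expectation, so $\sigma_n\to0$ almost surely. Finally, $\Sigma_n$ is positive semidefinite, so $\|\Sigma_n\|\le\Tr\Sigma_n=\sigma_n^2$.
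\end{proof}

\subsection{Unbiased fits with noise}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Every coupling satisfies $\E\|X-Y\|^2\ge\|\E X-\E Y\|^2$, so
\begin{equation}
\label{eq:jensen}
R_n\ge\|\mu_n-\mu\|^2 .
\end{equation}
Now write
\[
\mu_{i+1}-\mu=(\mu_i-\mu)+\eta_{i+1}+\varepsilon_{i+1}.
\]
Under $\E_i$ the first term is constant, and the other two are centred and orthogonal by \eqref{eq:assume} and the definition of $\eta_{i+1}$. Given the past, $\eta_{i+1}$ is an average of $M_i$ independent centred vectors of total variance $\sigma_i^2$, so $\E_i\|\eta_{i+1}\|^2=\sigma_i^2/M_i$. By Pythagoras' theorem,
\begin{equation}
\label{eq:step}
\E_i\|\mu_{i+1}-\mu\|^2=\|\mu_i-\mu\|^2+\frac{\sigma_i^2}{M_i}+\E_i\|\varepsilon_{i+1}\|^2 .
\end{equation}
(If the last term is infinite, so are both sides.) The first condition in \eqref{eq:assume} gives $\E\sigma_i^2=\Tr\Sigma$. Taking expectations in \eqref{eq:step} and iterating from $\mu_0=\mu$ gives \eqref{eq:risk}.
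\end{proof}

\noindent
\fbox{\begin{minipage}{0.97\linewidth}
\emph{Unbiased, uncorrelated errors are orthogonal, so their squares add up and the mean drifts. A sample of bounded size is sometimes bunched together, whatever its distribution, so a fit that adds no variance shrinks to a point.}
\end{minipage}}

\section{Evaluation}
\label{sec:eval}

We now check that the theorem contains the discrete and Gaussian statements of~\cite{curse,nature}, and then compare the proofs.

\subsection{Histograms}

\begin{corollary}
Let $p_0$ be a distribution on a countable set, let $M_i=M$, and let $p_{i+1}$ be the empirical distribution of the $i$th sample. Almost surely, $p_n$ is eventually a fixed point mass. It is located at $x$ with probability $p_0(x)$.
\end{corollary}

\begin{proof}
Condition on the first sample, label its values by distinct integers, and start the process at $p_1$. Since $\sigma_{i+1}^2=(1-1/M)s_i^2$, part~(a) gives $\sigma_n\to0$. But $M^2\sigma_{i+1}^2=\sum_{j<k}(X^i_j-X^i_k)^2$ is an integer. So some $p_n$ is a point mass, and it never changes afterwards. Unconditionally, $\E p_n(x)=p_0(x)$ for all $n$, and bounded convergence gives the last claim.
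\end{proof}

\subsection{Gaussians}

\begin{corollary}[{\cite[Theorem~3.1]{nature}}]
\label{cor:gauss}
Let the original data come from any distribution $p_0$ on $\R^N$, and let $M_i=M\ge2$. Let $p_{i+1}$ be the Gaussian, possibly singular, with the mean and unbiased covariance of the $i$th sample. Then $\Sigma_n\to0$ almost surely, and for $n\ge1$,
\[
\E[R_n\mid\text{original data}]\ge(n-1)\,s_0^2/M .
\]
This tends to infinity whenever the original data have nonzero sample variance. Also $\E R_n\to\infty$ unless $p_0$ is a point mass.
\end{corollary}

\begin{proof}
Condition on the original data and start the process at $p_1$. Here $\sigma_{i+1}=s_i$, $\varepsilon_{i+1}=0$ and $\E_i\Sigma_{i+1}=\Sigma_i$, so both parts of the theorem apply. They give $\Sigma_n\to0$ and $\E\|\mu_n-\mu_1\|^2=(n-1)s_0^2/M$. If $p_0$ has infinite second moment, then $R_n=\infty$. Otherwise, \eqref{eq:jensen} and $\E\mu_n=\mu_1$ give $\E R_n\ge\E\|\mu_n-\mu\|^2\ge\E\|\mu_n-\mu_1\|^2$. Averaging over the original data gives the last claim.
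\end{proof}

\begin{remark}
\label{rem:rate}
For Gaussians alone, even the covering can be skipped. Let $c_M=\E s$ for a sample of $M$ standard normal numbers. Since $s$ is not constant, $2-2c_M=\E(1-s)^2>0$. Each coordinate of the Gaussian loop is itself a one-dimensional Gaussian loop. Given the original data, scaling therefore yields
\[
\E\sqrt{(\Sigma_n)_{aa}}=c_M^{\,n-1}\sqrt{(\Sigma_1)_{aa}},\qquad a=1,\dots,N .
\]
Summing over $n$ and $a$ proves collapse, with an exact rate that does not depend on $N$. This is the argument of~\cite{suresh}, applied coordinatewise and without its moment calculation.
\end{remark}

\subsection{Comparison with earlier proofs}

\begin{center}
\small
\begin{tabular}{@{}p{0.28\linewidth}p{0.42\linewidth}p{0.22\linewidth}@{}}
\toprule
Result & Earlier tools & Used here\\
\midrule
Risk bound \cite{curse} & Gelbrich's inequality; whitening by $\Sigma_i^{-1/2}$ & Equations \eqref{eq:jensen}, \eqref{eq:step}\\
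Histograms \cite{curse} & Absorbing Markov chains & Lemma~\ref{lem:contract}\\
Gaussians \cite{mad,nature,qiao} & Martingale convergence; fluctuations of the ratios of successive traces & Lemma~\ref{lem:contract}\\
Gaussians \cite{bertrand} & Matrix square roots in the semidefinite order & Lemma~\ref{lem:contract}\\
Gaussians, $N=1$ \cite{suresh} & Fractional chi-squared moments & Lemma~\ref{lem:contract}\\
Gaussians \cite{ott} & Martingales; Wishart and chi-squared laws & Lemma~\ref{lem:contract}\\
\bottomrule
\end{tabular}
\end{center}

The table concerns only the statements of~\cite{curse,nature}; several of these papers use their tools to prove more. The main saving is in the multivariate Gaussian case. The law of the ratio $\Tr\Sigma_{i+1}/\Tr\Sigma_i$ depends on the spectrum of $\Sigma_i$, so an argument about traces must control it uniformly as that spectrum changes. Lemma~\ref{lem:contract} is uniform over all distributions, and this law never has to be identified. For the risk bound the saving is smaller. It does remove $\Sigma_i^{-1/2}$, which does not exist for a Gaussian fitted to $M\le N$ points. The histogram case was already easy, and the gain is only that it needs no separate method.

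\section{Discussion and Conclusion}

The two effects have separate causes. Suppose that $p_{i+1}$ is the translate of $p_0$ with mean $\bar X_i$. Then \eqref{eq:assume} holds, and coupling by translation gives equality in \eqref{eq:risk}, so that bound is sharp. Yet $\Sigma_n=\Sigma$ for all $n$. Unbiasedness therefore does not by itself cause shrinking. The cause is that the model takes its spread from the sample.

The generality of Lemma~\ref{lem:contract} has a price: its $\rho$ is exponentially close to $1$ as $M$ grows. For realistic time scales one should use Remark~\ref{rem:rate} or~\cite{suresh}. Part~(a) also assumes bounded sample sizes, which covers the collapse statements of~\cite{curse,nature}. Some restriction is necessary, since Gaussian collapse is no longer almost sure when $\sum_i1/M_i<\infty$~\cite{ott}. Finally, the theorem concerns the idealised loop. It makes no claim about training that retains real data, or about the neural network experiments of~\cite{curse}.

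\appendix
\section{Appendix}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main} or its corollaries.

\subsection{Constants for the one-dimensional Gaussian}

Let $p_0=\mathcal N(\mu,\sigma^2)$ on $\R$, and fit Gaussians by the unbiased estimates with arbitrary $M_i\ge2$. Put $H_n=\sum_{i<n}1/M_i$. By \eqref{eq:risk},
\[
\Var(X^n_j)=\E\sigma_n^2+\E(\mu_n-\mu)^2=\sigma^2(1+H_n),
\]
so the expansion of this variance in~\cite[Section~4.2]{curse} is exact.

For normal distributions on the line, $R_n=(\mu_n-\mu)^2+(\sigma_n-\sigma)^2$. Indeed, the covariance of any coupling is at most $\sigma_n\sigma$, and the affine coupling attains this. We have $\E\sigma_n^2=\sigma^2$, and scaling gives $\E\sigma_n=\sigma\prod_{i<n}c_{M_i}$, with $c_M$ as in Remark~\ref{rem:rate}. Hence
\[
\E R_n=\sigma^2H_n+2\sigma^2\Bigl(1-\prod_{i<n}c_{M_i}\Bigr).
\]
The classical formula for $c_M$~\cite[p.~171]{kenney} and Stirling's series give
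\[
c_M=\sqrt{\frac2{M-1}}\;\frac{\Gamma(M/2)}{\Gamma((M-1)/2)}=1-\frac1{4M}+O(M^{-2}).
\]
Let $A=\sum_{i<n}(1-c_{M_i})$. Then $A=O(H_n)$ and $A=H_n/4+O(H_n^2)$, while $A-A^2/2\le1-\prod_{i<n}c_{M_i}\le A$. We recover the expansion of~\cite{curse}, with an absolute implied constant:
\[
\E R_n=\tfrac32\sigma^2H_n+O(\sigma^2H_n^2).
\]

The same section of~\cite{curse} displays a leading-order formula for the variance of the risk. It plays no part in the main result, and we do not reproduce it because its constant is incorrect. At the first generation it gives $\frac32\sigma^4/M_0^2$, whereas the independence of $\mu_1$ and $\sigma_1$ implies $\Var R_1\ge\Var\bigl((\mu_1-\mu)^2\bigr)=2\sigma^4/M_0^2$.

\subsection{Bounded noise in place of orthogonality}

Following~\cite[Appendix~A.2]{curse}, keep the first two conditions in \eqref{eq:assume} and replace the third by $\|\varepsilon_{i+1}\|\le K/M_i$. The right side of \eqref{eq:step} then gains the term $2\E_i\langle\varepsilon_{i+1},\eta_{i+1}\rangle$. By Cauchy--Schwarz, its expectation is at least $-2(K/M_i)\sqrt{\Tr\Sigma/M_i}$. Therefore
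\[
\E R_{n+1}\ge\sum_{i=0}^n\left(\frac{\Tr\Sigma}{M_i}+\E\|\varepsilon_{i+1}\|^2-\frac{2K\sqrt{\Tr\Sigma}}{M_i^{3/2}}\right).
\]
This is the bound obtained there, without its factor $\sqrt N$ in the last term.

\end{document}
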